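# Dynamic Epistemic Logic Games with Public Announcements: The Price of Choosing Who Speaks and When

Claude

*Autonomous unpublished manuscript*

## Abstract

Maubert, Murano, Pinchinat, Schwarzentruber and Stranieri showed that distributed synthesis in DEL games with public announcements is PSPACE-complete under three restrictions: round-robin turns, a unique initial world, and goals in a fragment of LTLK. They left the complexity of generalisations open.

We determine how far their bound extends. Fix two non-empty teams and a strongly connected graph saying who may pass the turn to whom. If the graph is a cycle, synthesis remains PSPACE-complete for all of LTLK and any set of initial worlds. For every other graph it is provably outside PSPACE: it is EXPSPACE-complete if only one team can choose the next speaker, and 2EXPTIME-complete if both can. For goals in the linear-time epistemic μ-calculus, these last two bounds are unchanged, but the round-robin case becomes complete for alternating exponential time with polynomially many alternations. The reason is that the length of a silence can encode exponentially many bits.

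## 1 Introduction

In distributed strategy synthesis, a team of partially informed agents must enforce a goal against hostile opponents. Dynamic Epistemic Logic (DEL) describes such games by an initial epistemic model and a set of actions, so that they can be classified by the kind of actions they allow. Public announcements are among the simplest. They only delete possible worlds, so a play contains few informative moves.

Maubert et al. [1] proved that synthesis for goals in the epistemic temporal logic LTLK is 2EXPTIME-complete for public actions. For public announcements they lowered this to PSPACE, assuming round-robin turns, one initial world, and a goal with no next operator and no temporal operator under a knowledge operator. We call this fragment LTLK⁻. They left generalisations of the latter result open, and conjectured that their techniques could reach the epistemic μ-calculus.

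Even when nothing more is learnt, two things remain to be chosen: who speaks next, and how long to wait. We show that these choices govern the complexity. The first is constrained by a *turn graph*, whose edges are the permitted ways to pass the turn. An agent *branches* if she has at least two successors in this graph. We write μLTLK for LTLK with fixpoints, and AEXP(poly) for alternating exponential time with polynomially many alternations, a class that contains NEXPTIME.

| Branching agents | LTLK | μLTLK |
|---|---|---|
| none (round-robin) | PSPACE-complete (Th. 9) | AEXP(poly)-complete (Th. 9) |
| in exactly one team | EXPSPACE-complete (Th. 5) | EXPSPACE-complete (Th. 5) |
| in both teams | 2EXPTIME-complete (Th. 5) | 2EXPTIME-complete (Th. 5) |

**Table 1.** Synthesis with public announcements, for each fixed strongly connected turn graph on two non-empty teams. Upper bounds allow any set of initial worlds. Lower bounds use only one.

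For LTLK, two of the three restrictions in [1] can therefore be dropped, while the third is essential: adding a single edge to the round-robin cycle makes the problem EXPSPACE-complete. If the graph has no self-loop, the lower bounds in the last two rows hold already for LTLK⁻ goals, which may refer to whose turn it is.

With fixpoints, waiting becomes a resource. We construct round-robin games in which the team wins, but only by being prepared to stay silent for doubly exponentially many steps. Along the way we show that synthesis for arbitrary public actions and μLTLK goals is 2EXPTIME-complete. This confirms the conjecture of [1] for public actions and the linear-time version of the calculus.

**Related work.** DEL games were introduced for reachability goals in [2] and made concurrent in [3]. Public actions on explicit arenas are treated in [4, 5], and the epistemic μ-calculus with perfect recall in [6]. The closest one-player analogue of our round-robin games is model checking on flat structures, which is PSPACE-complete for the linear-time μ-calculus [7].

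We borrow several ideas: the coordinator of the common-information approach [8], generalised stuttering [9], and the layer-by-layer solution of nested solitaire games [10]. Encoding bits by divisibility goes back at least to [12], and Haase [11] uses it at exponential scale for Presburger arithmetic.

**Plan.** Section 2 defines the games and logics. Section 3 relates them to games with perfect information. Sections 4 and 5 treat turn graphs with and without branching, and Section 6 concludes.

## 2 Preliminaries

### 2.1 DEL games with public announcements

Fix a set $Ag=Ag_\exists\uplus Ag_\forall$ of $n$ agents, with both teams non-empty, and a strongly connected turn graph $T\subseteq Ag\times Ag$. If nobody branches, $T$ is a cycle through all agents.

An *epistemic model* $M$ consists of a finite set $W$ of worlds, a valuation, and an equivalence relation $\sim_a$ for each agent. As in [1], a variable $\mathit{turn}$, encoded by atomic propositions, names the agent who is to play.

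An *announcement* is a triple $e=(a,\psi,b)$, where $(a,b)\in T$ and $\psi$ is an epistemic formula. It is the public action with precondition $\mathit{turn}=a\wedge\psi$ whose only factual effect is $\mathit{turn}:=b$. An action that several agents may use is represented by one copy per agent.

A *state* is a pair $(S,a)$ with $\emptyset\ne S\subseteq W$. It stands for the restriction of $M$ to $S$, with $a$ to play. For $e=(a,\psi,b)$, let $S_e$ be the set of worlds of this restriction that satisfy $\psi$. The announcement $e$ is *available* at the worlds of $S_e$ and leads to $(S_e,b)$.

**Definition 1.** A *game over $T$* consists of a model $M$, a first agent $a_0$, a finite set of announcements, a non-empty set $W_\iota\subseteq W$ of initial worlds, and a goal $\varphi$. As in [1], we assume that in every state $(S,a)$ reachable from $(W,a_0)$:

- some announcement is available at each world;
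- the same announcements are available at $\sim_a$-related worlds (hypothesis H3 of [1]).

A *play* $we_1e_2\cdots$ is a world of $W$ followed by an infinite sequence of successively available announcements. A *history* is a finite prefix of a play. Agent $a$ confuses two histories if their worlds are $\sim_a$-related and their announcements are equal.

A strategy for $a$ picks an available announcement at each history where $a$ is to play. It must be *uniform*, that is, equal on histories that $a$ confuses. The *synthesis problem* asks whether the agents of $Ag_\exists$ have strategies all of whose outcomes from $W_\iota$ satisfy $\varphi$ at time 0.

### 2.2 Linear-time logics with knowledge

The formulas of μLTLK are

$$\varphi::=p\mid Z\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid K_a\varphi\mid\mu Z.\varphi,$$

where $Z$ occurs positively in $\mu Z.\varphi$. Goals have no free variables. LTLK is the fragment without variables or fixpoints. The size $|\varphi|$ is the number of symbols, and $\mathsf F,\mathsf G$ are the usual abbreviations.

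A formula denotes a set of pairs $(\pi,i)$ of a play and a time. Temporal operators have their usual meaning, and $\mu$ is the least fixpoint. The formula $K_a\varphi$ holds at $(\pi,i)$ if $\varphi$ holds at every $(\pi',i)$ such that $a$ confuses the histories of $\pi$ and $\pi'$ at time $i$. This is the uninformed semantics of [1]. Variables may occur under $K_a$, so common knowledge is definable.

### 2.3 Automata and parity games

We use three standard facts.

- **(F1)** An alternating parity word automaton with $k$ states and priorities, possibly with $\varepsilon$-moves, can be complemented by dualisation. It can be converted to a nondeterministic Büchi automaton with $2^{\mathrm{poly}(k)}$ states, in time polynomial in this number and in the size of the alphabet [13].
- **(F2)** A Büchi automaton with $q$ states has an equivalent deterministic parity automaton with $2^{O(q\log q)}$ states and $O(q)$ priorities. Each transition is computable in time polynomial in the size of the Büchi automaton [14].
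- **(F3)** On any Kripke structure, the truth of a μ-calculus formula is described by its evaluation parity game. Parity games are determined, and their winning regions are given by a nested fixpoint with one variable per priority, the largest priority outermost [15].

## 3 DEL games and games with perfect information

### 3.1 Goals as automata

A *trace* is an infinite path $\tau=s_0s_1\cdots$ in the graph of reachable states. A *point* is a pair $(w,\tau)$ such that $w$ belongs to every state of $\tau$. Its temporal successor is obtained by deleting $s_0$. Its $K_a$-successors are the points $(w',\tau')$ such that $w'\sim_a w$ and $\tau'$ starts in $s_0$.

Map each pair $(\pi,i)$ to the world of $\pi$ together with its sequence of states from time $i$ on. This map is a bisimulation. Indeed, confused histories lead to the same state. Conversely, a $K_a$-successor $(w',\tau')$ is realised by starting in $w'$, repeating the first $i$ announcements of $\pi$, and then following $\tau'$.

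We may therefore evaluate formulas on points. In particular, the truth of $K_a\psi$ depends only on the world and the current state.

**Lemma 2.** *Given a game with a μLTLK goal $\varphi$ and a world $w$, one can construct in exponential time a Büchi automaton that, for every point $(w,\tau)$, accepts $\tau$ if and only if $(w,\tau)\not\models\varphi$.*

*Proof.* Put $\varphi$ in positive normal form and consider its evaluation game on points, with priorities below some $d=O(|\varphi|)$. Call a position a *knowledge position* if its formula starts with some $K_a$ or its dual. The moves from such a position depend only on the formula, the world and the current state. We identify knowledge positions that agree on these, which leaves exponentially many.

Add to each position a register holding the largest priority seen since the previous knowledge position. Give priority $2d+i$ to a knowledge position with register $i$. The winner of a play is unchanged. If the play meets finitely many knowledge positions, its priorities are eventually the old ones. Otherwise, the largest register value recurring at knowledge positions is the largest recurring old priority.

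By (F3), Verifier's winning region is

$$\eta_{3d-1}Z_{3d-1}\cdots\eta_{2d}Z_{2d}.\ \Psi(Z_{2d},\dots,Z_{3d-1}),$$

where $\eta_j$ is $\nu$ for even $j$ and $\mu$ for odd $j$. Here $\Psi$ is her winning region in the game that stops on next entering a knowledge position. She wins a stopped play if that position belongs to $Z_j$, where $j$ is its priority. Plays that never stop are judged as before.

Since $\Psi$ inspects only the knowledge positions in its arguments, we may restrict the iteration to these. If there are $R$ of them, the iteration needs at most $(R+1)^d$ evaluations of $\Psi$, which is exponential.

Between two knowledge positions, the world is fixed and one trace is read from left to right. The stopped game is thus the acceptance game of an alternating parity automaton with $O(d|\varphi|)$ states. To evaluate $\Psi$ at a knowledge position, we ask whether this automaton accepts for all, or for some, of the $K_a$-successors. By (F1), this takes one emptiness test per world, on the product of a Büchi automaton with the graph of states containing that world. Each test takes exponential time.

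We thus find the winner of every knowledge position in exponential time. Stop the evaluation game at these positions, with their true winners. This gives an alternating automaton for $\varphi$ at $w$, which we complement and convert by (F1). ∎

### 3.2 The coordinator game

Two players, Eve and Adam, represent the teams. A *configuration* $(S,a,B)$ is a state together with a non-empty set $B\subseteq S$. Intuitively, $B$ contains the initial worlds from which the team's strategy could have produced the announcements made so far. The game starts in $(W,a_0,W_\iota)$.

- If $a\in Ag_\exists$, a *move* of Eve is a map $\gamma$ that assigns an available announcement to each $w\in B$ and is constant on $\sim_a$-classes. Adam resolves it by picking $e=(a,\psi,b)$ in its image. The successor is $(S_e,b,\gamma^{-1}(e))$.
- If $a\in Ag_\forall$, a *move* of Adam is an announcement $e=(a,\psi,b)$ with $B\cap S_e\neq\emptyset$. The successor is $(S_e,b,B\cap S_e)$.

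Eve wins a play with trace $\tau$ if $(w,\tau)\models\varphi$ for every $w$ that stays in $B$ forever.

**Lemma 3.** *Team $Ag_\exists$ wins the DEL game if and only if Eve wins the coordinator game.*

*Proof.* Given uniform strategies $(\sigma_a)$, Eve plays $\gamma(w)=\sigma_a(wu)$ after a sequence $u$ of announcements.

Conversely, a strategy of Eve determines at most one partial play along each $u$, and hence at most one pair $B,\gamma$. Set $\sigma_a(wu)=\gamma(w')$ if $w\sim_a w'$ for some $w'\in B$. In all other cases, use the first available announcement in a fixed order. By H3 these choices are available and uniform.

In both directions, induction on $u$ shows that $B$ is the set of $w\in W_\iota$ for which $wu$ is a history following $(\sigma_a)$. This set is empty if there is no partial play along $u$. Outcomes of $(\sigma_a)$ therefore correspond to outcomes of Eve's strategy paired with a world that stays in $B$. ∎

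The sequences of configurations won by Adam are recognised by a Büchi automaton $\mathcal A$ that guesses $w$, checks that $w$ stays in $B$, and runs the automaton of Lemma 2. Its number $q$ of states is at most exponential.

**Theorem 4.** *For DEL games with public actions, as defined in [1], synthesis for μLTLK goals is 2EXPTIME-complete.*

*Proof.* Consider announcements first. Determinise $\mathcal A$ by (F2) and take its product with the coordinator game. This parity game has doubly exponential size and exponentially many priorities, so it can be solved in doubly exponential time.

Public actions may also change valuations. In that case, let a state record the current valuation of each remaining world as well. It is still determined by the sequence of actions, has polynomial size, and is updated in polynomial time. Lemmas 2 and 3 use nothing else about states, so the same algorithm applies. Hardness holds already for LTLK [1]. ∎

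For announcements we can say more. A move is *silent* if it has a successor with the same $S$ and $B$, which is then its only successor. Any other move is a *progress* move, and all its successors have smaller $|S|+|B|$. A play therefore splits into fewer than $2|W|$ *phases* with constant $S$ and $B$.

A history of the coordinator game is *decided* in either of two cases:

- the player to move has a progress move after which that player wins; or
- the player to move has neither such a move nor a silent move, and therefore loses.

At an undecided history, a silent move exists and every progress move loses for the player who makes it.

### 3.3 Flag games

All our lower bounds use the following games. Take a finite set of *flags*, each owned by an agent. The model has a world $w_0$ and, for each flag $f$, a world $w_f$, which is the only one satisfying $p_f$. Each agent confuses $w_0$ with all the worlds $w_f$ of flags she does not own. Her other classes are singletons. The only initial world is $w_0$.

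For each $(a,b)\in T$, the announcements are $(a,\top,b)$ and, for each flag $f$ owned by $a$, the announcement $(a,\neg p_f,b)$, which *raises* $f$. Hypothesis H3 holds because $\neg p_f$ fails only on a singleton class of its owner.

We also write $f$ for the formula $K_c\neg p_f$, where $c$ is any agent other than the owner. On plays from $w_0$, it holds exactly at the times after $f$ has been raised.

In the coordinator game, $B$ is always $\{w_0\}$. By Lemma 3, a flag game is thus a game of perfect information between Eve and Adam. At each step, the current agent passes the turn along an edge and may raise one of her flags.

## 4 DEL games with a choice of speaker

**Theorem 5.** *For LTLK goals and for μLTLK goals, synthesis over $T$ is*

1. *EXPSPACE-complete if exactly one team contains a branching agent;*
2. *2EXPTIME-complete if both teams do.*

*Hardness holds with one initial world and, if $T$ has no self-loop, for LTLK⁻ goals.*

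### 4.1 Upper bounds

The second upper bound follows from Theorem 4. For the first, consider the product parity game from that proof. Whether a history is decided depends only on the position it reaches in this game. Let $P$ be the player whose team contains the branching agents. At a position of the opponent, all silent moves have the same successor.

We claim that $P$ wins from a position if and only if there is a path of silent moves from it, through undecided positions, that either ends in a position decided for $P$, or is infinite and won by $P$.

If such a path exists, $P$ follows it, and the opponent can leave it only by a losing progress move. Conversely, play a winning strategy of $P$ against an opponent who is silent at undecided positions. The strategy must be silent there too, and it never reaches a position decided against $P$. This produces the path.

A position has exponentially many bits, so a suitable path or lasso can be found in nondeterministic exponential space. By Savitch's theorem, deterministic exponential space suffices. To test whether a position is decided, we enumerate its moves and solve the successors of progress moves recursively. The recursion has depth less than $2|W|$, so the total space is exponential.

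### 4.2 Writing with turns

Let $x$ be a branching agent, who plays first, and let $y$ be an agent of the other team. A *leg* from $u$ to $v$ is a walk in $T$ from $u$ to $v$, with between $1$ and $n$ edges, that does not visit $v$ strictly between its ends. Strong connectivity provides:

- legs $d_0,d_1$ from $x$ to $x$ with different first edges;
- a leg $g$ from $x$ to $y$ and a leg $g'$ from $y$ to $x$;
- if $y$ branches, legs $d'_0,d'_1$ from $y$ to $y$ with different first edges.

Fix $k,k'\ge0$, with $k'=0$ if $y$ does not branch, and let $\kappa=n(k+k'+4)$. For $\alpha\in\{0,1\}^k$ and $\beta\in\{0,1\}^{k'}$, the *block* carrying $(\alpha,\beta)$ is the walk

$$d_0^{\,\kappa}\cdot d_1\cdot d_{\alpha_1}\cdots d_{\alpha_k}\cdot g\cdot d'_{\beta_1}\cdots d'_{\beta_{k'}}\cdot g'\cdot d_1 .$$

A play is *legal* if its sequence of turns is a concatenation of blocks. In each block, $x$ chooses $\alpha$, then $y$ chooses $\beta$, and every other pass is forced. An illegal play has a first move that makes legality impossible, and the player who makes that move is *at fault*.

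The *content* of a legal play is the word that lists, for each block, its bits and the flags already raised when it begins.

**Lemma 6.** *Given an LTL formula $\chi$ over the bits and flags, one can compute, in time polynomial in $|\chi|+k+k'$, an LTLK goal that holds on a play from $w_0$ exactly when Adam is at fault, or the play is legal and its content satisfies $\chi$. If $T$ has no self-loop, the goal is in LTLK⁻.*

*Proof.* Let $\mathsf X_u\psi$ stand for $\mathsf X\psi$ if $T$ has a self-loop, and for $(\mathit{turn}=u)\,\mathsf U\,(\mathit{turn}\ne u\wedge\psi)$ otherwise. When $u$ is to play, it is equivalent to $\mathsf X\psi$. Describe walks by

$$\langle v_0\rangle:=(\mathit{turn}=v_0),\qquad\langle v_0v_1\cdots v_j\rangle:=\langle v_0\rangle\wedge \mathsf X_{v_0}\langle v_1\cdots v_j\rangle .$$

A block consists of $m=\kappa+k+k'+4$ *slots*, which we number from $0$, modulo $m$. Slot $s$ permits one or two legs from an agent $u_s$ to $u_{s+1}$. Define

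$$J_s\psi:=\mathsf X_{u_s}\big(\neg\langle u_{s+1}\rangle\ \mathsf U\ (\langle u_{s+1}\rangle\wedge\psi)\big),\qquad @_s\psi:=J_0\cdots J_{s-1}\psi .$$

If a permitted leg of slot $s$ starts now, $J_s\psi$ evaluates $\psi$ at its end. The argument $\psi$ occurs only once, so nesting causes no blow-up.

Let $\mathit{leg}_s$ be the disjunction of $\langle\ell\rangle$ over the permitted legs $\ell$ of slot $s$. Let $\mathit{bad}_s$ be the disjunction of $\langle v_0\cdots v_{j+1}\rangle$ over all walks such that $v_j\in Ag_\forall$, the walk $v_0\cdots v_j$ is a proper prefix of a permitted leg, and $v_0\cdots v_{j+1}$ is not a prefix of one. Both formulas have constant size, since $T$ is fixed. Put

$$\mathit{start}:=\bigwedge_{s<\kappa}@_s\mathit{leg}_s,\qquad \mathit{ok}:=\bigwedge_{s<m+\kappa}@_s\mathit{leg}_s,$$

$$\mathit{err}:=\bigvee_{s<m+\kappa}\Big(@_s\mathit{bad}_s\wedge\bigwedge_{s'<s}@_{s'}\mathit{leg}_{s'}\Big).$$

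Thus $\mathit{start}$ says that $d_0^\kappa$ begins now, and $\mathit{ok}$ says that a block followed by $d_0^\kappa$ begins now. The formula $\mathit{err}$ says that Adam is the first to depart from the latter pattern.

Cut a block at its visits to $x$. After $d_0^\kappa$ there are at most $\kappa$ pieces, the first and last of which are $d_1$. Hence, in a sequence of blocks followed by $d_0^\kappa$, the walk $d_0^\kappa$ begins exactly at the block boundaries. Now define

$$\mathit{legal}:=\mathit{ok}\wedge \mathsf G(\mathit{start}\to\mathit{ok}),$$

$$\mathit{fault}:=\mathit{err}\vee\big(\mathit{ok}\wedge((\mathit{start}\to\mathit{ok})\ \mathsf U\ (\mathit{start}\wedge\mathit{err}))\big).$$

On a legal play, $\mathit{legal}$ holds and $\mathit{fault}$ fails. On an illegal play, consider the first boundary at which $\mathit{ok}$ fails. Either it is time 0, or $\mathit{start}$ holds there and, before it, exactly at the earlier boundaries. In both cases $\mathit{legal}$ fails, and $\mathit{fault}$ holds if and only if $\mathit{err}$ holds at that boundary. This happens exactly when Adam is at fault.

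Finally, translate $\chi$ by leaving flags and Boolean connectives unchanged and setting

$$\alpha_j^*:=@_{\kappa+j}\langle d_1\rangle,\qquad \beta_j^*:=@_{\kappa+k+1+j}\langle d'_1\rangle,\qquad(\mathsf X\psi)^*:=@_m\psi^*,$$

$$(\psi\,\mathsf U\,\xi)^*:=(\mathit{start}\to\psi^*)\ \mathsf U\ (\mathit{start}\wedge\xi^*).$$

By induction, $\psi^*$ holds at a boundary of a legal play if and only if $\psi$ holds at the corresponding position of its content. The goal is $\mathit{fault}\vee(\mathit{legal}\wedge\chi^*)$. Knowledge operators occur in it only inside flags. ∎

With this goal, Eve wins if she passes legally and enforces $\chi$ on all legal outcomes. Adam wins if he does the same for $\neg\chi$.

### 4.3 Lower bounds

**Both teams branch.** In LTL synthesis, the environment and the system repeatedly choose bit vectors $\alpha$ and $\beta$, in that order, and the system must enforce a given formula $\chi$. This game is determined, and deciding its winner is 2EXPTIME-hard [16].

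Choose branching agents $x\in Ag_\forall$ and $y\in Ag_\exists$, use no flags, and apply Lemma 6. The winner of the synthesis game also wins the DEL game, by following the same strategy block by block.

**One team branches.** We reduce from corridor tiling. The input is a set of Wang tiles, a corner tile, and a number $r$ in unary. The question is whether $\{0,\dots,2^r-1\}\times\mathbb N$ can be tiled with the corner tile at the origin and with white left and right borders. This is EXPSPACE-hard by the standard encoding of configurations as rows [17], applied to a deterministic exponential-space machine that runs forever exactly when it accepts.

Let $k'=0$, and let $\alpha$ consist of an $r$-bit column number $\alpha_1\cdots\alpha_r$ and one bit per tile. Agent $y$ owns flags $f_1,\dots,f_r$. An LTL formula $\chi_0$ of polynomial size says that:

- the column numbers count upwards from $0$, modulo $2^r$;
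- each block carries exactly one tile;
- the corner, border and horizontal constraints hold.

Let $\mathit{col}:=\bigwedge_{j\le r}(\alpha_j\leftrightarrow \mathsf F f_j)$ and

$$\chi_1:=\bigwedge_{\text{tiles }t}\mathsf G\Big((\mathit{col}\wedge t)\to \mathsf X\big(\neg \mathit{col}\ \mathsf U\ (\mathit{col}\wedge\!\!\bigvee_{t'\text{ fits above }t}\!\!t')\big)\Big).$$

Flags stay raised, so $\mathsf F f_j$ has the same value at all times. Given $\chi_0$, the formula $\chi_1$ therefore checks the vertical constraints in the one column named by the flags that are eventually raised.

If a tiling exists, the team of $x$ writes it out and enforces $\chi_0\wedge\chi_1$, whichever flags are raised. If none exists, every content satisfying $\chi_0$ shows a vertical mismatch after finitely many blocks. Agent $y$ waits for the first mismatch and then raises the flags naming its column. She can do so because she plays in every block. Her team thereby enforces $\neg(\chi_0\wedge\chi_1)$.

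Apply Lemma 6 to $\chi_0\wedge\chi_1$ if $x\in Ag_\exists$, and to its negation otherwise. Since EXPSPACE is closed under complement, Theorem 5 follows. ∎

By the space hierarchy theorem, we obtain:

**Corollary 7.** *Adding any one edge to the round-robin cycle makes synthesis for LTLK goals EXPSPACE-complete, and hence not in PSPACE. If the edge is not a self-loop, this holds for LTLK⁻ goals and one initial world.*

**Remark 8.** These goals read $\mathit{turn}$, as the syntax of [1] allows. In full LTLK this can be avoided. Give each agent $c$ an extra flag $\mathit{probe}_c$, and let the first player to raise a probe lose. As long as no probe is raised, $\mathit{turn}=c$ is equivalent to $\neg K_c\neg(\bigwedge_f\neg p_f\wedge \mathsf X\,\mathit{probe}_c)$, which says that $\mathit{probe}_c$ could be raised now. Both lower bounds therefore hold for LTLK goals that never mention $\mathit{turn}$.

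## 5 DEL games with round-robin turns

**Theorem 9.** *If $T$ is a cycle, synthesis over $T$ is PSPACE-complete for LTLK goals and AEXP(poly)-complete for μLTLK goals. Hardness holds with one initial world.*

The lower bound for μLTLK rests on two ideas. The time at which a flag is raised encodes a Boolean function through prime divisors, and a small fixpoint formula can test these divisors. The upper bounds limit how long a silence needs to last.

### 5.1 Writing with silence

For $\bar y\in\{0,1\}^r$, let $[\bar y]\in\{1,\dots,2^r\}$ be its binary value plus one. A *divisibility sentence* has the form

$$Q_1k_1\cdots Q_mk_m\ Q_{m+1}y_{m+1}\cdots Q_\ell y_\ell\ \theta .$$

Each $Q_i$ is $\exists$ or $\forall$, the $k_i$ range over $\mathbb N$, and the $y_i$ range over $\{0,1\}$. The matrix $\theta$ is a Boolean combination of the $y_i$ and of atoms "$[\bar y]$ divides $k_i$", where $\bar y$ is an $r$-tuple of Boolean variables and $r\ge n$. It depends on each $k_i$ only modulo $(2^r)!$, so witnesses and counterexamples can be taken arbitrarily large.

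**Lemma 10.** *Deciding the truth of divisibility sentences is AEXP(poly)-hard.*

*Proof.* Consider sentences that quantify first over Boolean functions $f_i$ and then over Boolean variables, and whose matrix applies functions only to variables. Deciding their truth is AEXP(poly)-complete [18, Proposition 2.3 and Lemma 3.10].

Let $\rho$ be the largest arity, and let $r=\max(n,2\rho+1)$. Let $\mathrm{pr}(\bar x)$ be the $[\bar x]$-th prime. The $j$-th prime is at most $j^2+1$, so $\mathrm{pr}(\bar x)\le2^r$. The relation $[\bar y]=\mathrm{pr}(\bar x)$ is decidable in polynomial space. For each arity, it is therefore defined by a quantified Boolean formula $\mathrm{Pr}(\bar x,\bar y)$ computable in polynomial time [12].

Replace $Q_if_i$ by $Q_ik_i$, and replace $f_i(\bar x)$ by

$$\exists\bar y\,\big(\mathrm{Pr}(\bar x,\bar y)\wedge[\bar y]\text{ divides }k_i\big).$$

Every number defines a function in this way. Every function $f$ arises from a number, namely the product of the primes $\mathrm{pr}(\bar x)$ with $f(\bar x)=1$. Truth is thus preserved. Moving the new Boolean quantifiers to the end of the prefix gives a divisibility sentence. ∎

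From now on, let $L=2r$.

**Lemma 11.** *Given a flag $z$ and closed formulas $\bar Y=Y_0,\dots,Y_{r-1}$, one can compute in polynomial time a μLTLK formula $\mathrm{Div}(\bar Y,z)$ with the following property. Suppose that, on a play from $w_0$, the flag $z$ first holds at a finite time $t\ge L$, and that $\bar Y$ has the constant value $\bar y$ up to time $t$. Then $\mathrm{Div}(\bar Y,z)$ holds at time $0$ if and only if $[\bar y]$ divides $\lfloor t/L\rfloor-1$.*

*Proof.* We run a counter backwards from time $t$, spreading each of its values over $L$ consecutive times. Call $\max(t-i,0)$ the *distance* of time $i$. For $j<L$, define

$$\mathit{eq}_0:=z,\qquad \mathit{eq}_j:=\mathsf X^jz\wedge\neg \mathsf X^{j-1}z\quad(j>0),\qquad\mathit{far}:=\neg \mathsf X^{L-1}z,$$

$$\mathit{mod}_j:=\mu Z'.\big(\mathit{eq}_j\vee(\mathit{far}\wedge \mathsf X^LZ')\big).$$

The formulas $\mathit{eq}_j$, $\mathit{far}$ and $\mathit{mod}_j$ say that the distance is, respectively, equal to $j$, at least $L$, and congruent to $j$ modulo $L$.

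Let $c_k=k\bmod[\bar y]$. Its *code* $b_0\cdots b_{L-1}$ consists of its $r$ binary digits, least significant first, followed by their complements. For $j<r$, digit $j$ of $c_{k+1}$ is

$$\Big(\bigvee_{i<r}(b_i\oplus Y_i)\Big)\wedge\Big(b_j\oplus\bigwedge_{i<j}b_i\Big).$$

In this formula and in its negation, push negations inwards and replace each $\neg b_i$ by $b_{r+i}$. For every $j<L$, we obtain a formula $N_j(b_0,\dots,b_{L-1})$ of polynomial size, positive in the $b_i$, that computes bit $j$ of the next code. Define

$$\mathit{Cnt}:=\mu Z.\ \bigvee_{r\le j<L}\mathit{eq}_j\ \vee\ \bigvee_{j<L}\Big(\mathit{far}\wedge\mathit{mod}_j\wedge N_j(\mathsf X^{L+j}Z,\mathsf X^{L+j-1}Z,\dots,\mathsf X^{j+1}Z)\Big).$$

We claim that $\mathit{Cnt}$ holds at distance $kL+j$, where $j<L$, if and only if bit $j$ of the code of $c_k$ is 1. For $k=0$, the first disjunction gives the code of $0$. For $k\ge1$, the time $L+j-i$ steps ahead has distance $(k-1)L+i$. By induction on $k$, the arguments of $N_j$ form the code of $c_{k-1}$, and the claim follows from the fixpoint equation.

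Finally, let

$$\mathrm{Div}(\bar Y,z):=\bigvee_{j<L}\Big(\mathit{mod}_j\wedge\bigwedge_{i<r}\neg \mathsf X^{L+j-i}\mathit{Cnt}\Big).$$

At time $0$, this says that $c_{\lfloor t/L\rfloor-1}=0$. ∎

### 5.2 Lower bounds

Given a divisibility sentence, take flags $z_1,\dots,z_\ell$. The flag $z_i$ is owned by an agent of $Ag_\exists$ if $Q_i=\exists$, and by an agent of $Ag_\forall$ otherwise. Let $t_i$ be the first time at which $z_i$ holds, with $z_0:=\top$ and $t_0=0$. The formula

$$\mathit{ord}_i:=\mathsf F(z_{i-1}\wedge\neg z_i)\wedge \mathsf Fz_i$$

says that $t_{i-1}<t_i<\infty$. For $i\le m$, add to it the conjunct $\neg \mathsf X^{L-1}z_i$, which says that $t_i\ge L$.

A play satisfying all the $\mathit{ord}_i$ defines an assignment. For $i\le m$, let $k_i=\lfloor t_i/L\rfloor-1$. For $i>m$, let $y_i=1$ if and only if $t_i\le t_{i-1}+n$.

The formula $Y_i:=\mathsf G(z_{i-1}\to \mathsf X^nz_i)$ has value $y_i$ at all times up to $t_{i-1}$, and hence up to $t_m$. Obtain $\Phi_{\ell+1}$ from $\theta$ by replacing each $y_i$ by $Y_i$, and each divisibility atom by the corresponding $\mathrm{Div}(\bar Y,z_i)$. By Lemma 11, $\Phi_{\ell+1}$ holds on such a play if and only if its assignment satisfies $\theta$. For $i=\ell,\dots,1$, let

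$$\Phi_i:=\begin{cases}\mathit{ord}_i\wedge\Phi_{i+1}&\text{if }Q_i=\exists,\\ \mathit{ord}_i\to\Phi_{i+1}&\text{if }Q_i=\forall.\end{cases}$$

The goal is $\Phi_1$. If some $\mathit{ord}_i$ fails, the player who owns the least such index loses.

Suppose that the sentence is true. For each of her indices $i$, Eve waits until $z_1,\dots,z_{i-1}$ have been raised as $\mathit{ord}_1,\dots,\mathit{ord}_{i-1}$ require. She reads off the earlier values, chooses a witness for the $i$-th variable, and raises $z_i$ at a time that encodes it.

This is possible because her agent plays once in every $n$ consecutive steps. She can thus realise either value of a Boolean variable and, since $L\ge n$, every sufficiently large value of $k_i$. In each outcome, either the least failing index is Adam's, or no index fails and $\theta$ holds. So Eve wins. If the sentence is false, Adam wins in the same way by choosing counterexamples.

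With Lemma 10, this proves AEXP(poly)-hardness. When $m=0$, the sentence is an arbitrary quantified Boolean formula and $\Phi_1$ is in LTLK, which gives PSPACE-hardness.

**Corollary 12.** *For every $r\ge\max(n,3)$, there is a round-robin game with $r+2$ worlds and a μLTLK goal of size polynomial in $r$ with the following property. Team $Ag_\exists$ wins, but against silent opponents, no winning strategy makes an informative announcement in the first $2^{2^r}$ steps.*

*Proof.* Apply the construction to the sentence $\exists k\,\forall\bar y\,([\bar y]\text{ divides }k)$. Add the conjunct $\neg \mathsf X^{2L-1}z_1$ to $\mathit{ord}_1$, so that $k\geq1$. Eve wins by choosing a positive multiple of $\mathrm{lcm}(1,\dots,2^r)$, and Adam can refute any other choice. This least common multiple is at least $2^{2^r}$ [19]. ∎

The eager strategies of [1], which make informative announcements as early as possible, therefore do not suffice for μLTLK goals.

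### 5.3 Upper bounds

We need the following form of stuttering (see [9]).

**Lemma 13.** *Let $\chi$ be an LTL formula in which $\mathsf X$ and $\mathsf U$ are nested to depth less than $k$. For all finite words $u$ and $c$ with $c$ non-empty, and all infinite words $v$, we have $uc^kv\models\chi$ if and only if $uc^{k+1}v\models\chi$.*

*Proof.* We use induction on $\chi$. Atoms and Boolean connectives are immediate. For $\mathsf X$, delete the first letter and apply the induction hypothesis, with $k-1$ in place of $k$ if $u$ is empty.

For $\mathsf U$, label each position with the truth values of the two arguments. By the induction hypothesis, $u$ has the same labels in both words, and the first two copies of $c$ in $uc^{k+1}v$ have equal labels. The two label sequences thus differ only by the repetition of one factor, which does not affect an until. ∎

Let $D=n(|\varphi|+2)$ for LTLK goals. For μLTLK goals, let $D=n2^{q^2}$, where $q$ is the number of states of $\mathcal A$.

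Since $T$ is a cycle, a configuration has at most one silent successor. For a history $h$ of the coordinator game that ends at the start of a phase, let $h_t$ be its extension by $t$ silent moves, if it exists. The winner from $h$ is the winner at the first decided $h_t$. If no $h_t$ is decided, it is the winner of the infinite silent continuation.

**Lemma 14.** *If some $h_t$ is decided, then the least such $t$ is smaller than $D$.*

*Proof.* If $h_n$ does not exist, some $h_t$ with $t<n$ has no silent move and is decided. Otherwise the phase can repeat a cycle $c$ of $n$ configurations. Let $u$ be $h$ without its last configuration.

There are $j<j'\le D/n$ such that $uc^jv$ and $uc^{j'}v$ have the same winner for every continuation $v$. For μLTLK, this holds because two of the words $c^0,\dots,c^{2^{q^2}}$ induce the same reachability relation on the states of $\mathcal A$.

For LTLK, take $j=|\varphi|+1$ and $j'=j+1$. The same worlds stay in $B$ in both plays. For each of them, atoms and maximal knowledge subformulas are properties of the current state, so Lemma 13 applies.

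Hence, for $t\ge nj'$, the histories $h_t$ and $h_{t-n(j'-j)}$ end in the same configuration and have the same winning continuations. One is decided if and only if the other is. ∎

Define the *truncated game* by stopping after $D$ consecutive silent moves and awarding the play to the winner of its infinite silent continuation. By Lemma 14 and induction on $|S|+|B|$, it has the same winner as the coordinator game at the start of every phase.

**LTLK goals.** The truncated game lasts at most $2|W|D$ moves, each of polynomial size. Depth-first search solves it in polynomial space, provided that $\varphi$ can be evaluated in polynomial space on a point whose trace is a lasso of polynomial length. This is ordinary LTL path checking once the maximal knowledge subformulas have been evaluated.

The formula $K_a\psi$ fails at world $w$ and state $s$ if and only if $\psi$ fails at some point $(w',\tau')$ with $w'\sim_aw$ and $\tau'$ starting in $s$. By Lemma 13, we can delete full rounds from $\tau'$ until every finite maximal factor with constant $S$ has length less than $D$. The result is still a trace, and it is a lasso of length at most $|W|D+n$.

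We enumerate these lassos and evaluate $\psi$ on them recursively. The recursion has depth at most $|\varphi|$, so polynomial space suffices.

**μLTLK goals.** Now $D$ has exponentially many bits. An alternating machine constructs $\mathcal A$ and plays the truncated game one phase at a time. A phase in which $n$ consecutive silent moves are impossible is played move by move.

In any other phase, Eve's behaviour is described by the time $t<D$ of her first progress move together with that move, or by "never". The machine guesses this existentially. It then chooses universally whether Adam makes an earlier progress move, when and which one, and otherwise how he resolves Eve's move. This takes $O(n|W|)$ alternations in all.

The resulting play has the form $c_1^{k_1}u_1\cdots c_j^{k_j}u_j\,c^\omega$, where $j<2|W|$, all the words have length at most $n$, and the exponents are written in binary. Repeated squaring of the transition matrices of $\mathcal A$ gives the states reached after the finite prefix. An emptiness test decides whether one of them accepts $c^\omega$. All this takes exponential time, which completes the proof of Theorem 9. ∎

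## 6 Conclusion

We have classified synthesis with public announcements for every strongly connected turn graph on two non-empty teams. The PSPACE bound of [1] extends to all LTLK goals and all sets of initial worlds. For LTLK it extends to no such graph other than the round-robin cycle. It does not extend to μLTLK goals unless PSPACE = AEXP(poly).

Three cases remain unclassified: turn graphs that are not strongly connected, LTLK⁻ goals on graphs with self-loops, and the informed semantics of knowledge, in which agents know the team's strategy.
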